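\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\nor}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathrm{Err}}

\title{Hypercontractivity of Exponential Sums and an $e^{4s}$ Width Threshold\\
for Hierarchical Kernel Sentence Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hierarchical Kernel Sentence Embedding (HKSE) approximates a kernel between bags of words with two layers of random Fourier features, one for words and one for sentences. A single such layer has an accuracy guarantee that does not depend on the bandwidth. We ask how wide the word layer must be for HKSE to have such a guarantee, on sentences of at most $s$ words. Firstly, we prove that in any dimension, sums of $n$ exponentials with arbitrary real frequencies satisfy Nelson's Gaussian moment inequality for polynomials of degree $n-1$, up to a factor polynomial in $n$. Secondly, we determine the worst-case error of the word layer at every width, up to a factor polynomial in $s$. The error drops from $1-o(1)$ to $o(1)$ at width $e^{4s+o(s)}$. Finally, for fixed $s\ge2$, we show that accuracy on all sentences over a vocabulary $\mathcal A$ takes width of order exactly $(\log|\mathcal A|)^{2s-2}$ in the worst case.
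\end{abstract}

\section{Introduction: Sentence Embedding at Every Bandwidth}
Mroueh, Marcheret and Goel \cite{MMG} embed a caption by averaging $m$ random Fourier features \cite{RR} of its word vectors and applying $m'$ further random Fourier features to the average. Their Proposition 1 takes $m=O(\delta^{-2}\log|\mathcal A|)$ and $m'=O(\delta^{-2}s\log|\mathcal A|)$, so the sentence length $s$ enters only the second layer. However, the approximation holds up to a factor $\exp(3\eta\delta/2)$, where $\eta$ is the bandwidth parameter of the sentence kernel. Separating sentences made of nearly synonymous words takes a large $\eta$, and then this factor is large. This suggests a question. \emph{Is there a width $m$ that works for every $\eta$, and how does it depend on the sentence length and on the vocabulary?} We make the following contributions.

1) \emph{Hypercontractivity for exponential sums.} A sum $f$ of $n$ exponentials with real frequencies satisfies $\nor f_q^2\le 11n^5(q-1)^{n-1}\nor f_2^2$ in Gaussian space. Nothing is assumed about the dimension, or about the size or separation of the frequencies. The base $q-1$ is optimal for every $q\ge2$ (Theorem \ref{th:hyper}).

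2.a) \emph{A sharp threshold in the sentence length.} A width that works for every $\eta$ exists, and it is $e^{4s+o(s)}$. We also find the worst-case error at every width, up to a polynomial in $s$ (Theorem \ref{th:length}).

2.b) \emph{Given bandwidth.} When $\eta$ is prescribed, the width needed is $\exp(\Theta(\min(s,\log\eta)))$ (Theorem \ref{th:eta}).

3) \emph{The exact order in the vocabulary size.} For accuracy on all sentences at once and at any bandwidth, the logarithm in \cite{MMG} becomes $(\log|\mathcal A|)^{2s-2}$ (Theorem \ref{th:vocab}).

\medskip\noindent\textbf{Notation.} The Euclidean norm is $|\cdot|$. For $f:\R^d\to\mathbb C$ we write $\nor f_q=(\E|f(w)|^q)^{1/q}$, where $w\sim\mathcal N(0,I_d)$. A \emph{sentence of length $k$} is the empirical distribution of $k$ points of $\R^d$, called words, with repetitions allowed. The orthonormal Hermite polynomials for $\mathcal N(0,1)$ are $h_k$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

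\section{HKSE and Exponential Sums}
\noindent\textbf{The Two Layers.} We use the Gaussian kernel at both levels, which is HKSE(rbf,rbf) in \cite{MMG}. After rescaling the words, the word kernel is $e^{-|a-a'|^2/2}$. The word layer is
\[
\Phi(a)=\sqrt{2/m}\,\big(\cos(\scal{w_j}{a}+b_j)\big)_{j\le m},\qquad \hat\mu(\rho)=\int\Phi\,d\rho,
\]
with independent $w_j\sim\mathcal N(0,I_d)$ and $b_j\sim\mathrm{Unif}[0,2\pi]$. For sentences $\rho_1\ne\rho_2$, let $\Delta>0$ be the squared distance between their kernel mean embeddings, and let $\hat\Delta=|\hat\mu(\rho_1)-\hat\mu(\rho_2)|^2$. The target kernel and the kernel computed from the word layer are
\[
K=e^{-\eta\Delta/2},\qquad \tilde K=e^{-\eta\hat\Delta/2}.
\]
Given the word layer, the sentence layer returns an unbiased estimate $\hat K$ of $\tilde K$ with variance at most $1/m'$. Hence
\[
\E|\tilde K-K|\le\E|\hat K-K|\le\E|\tilde K-K|+1/\sqrt{m'}.
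\]
So $\E|\tilde K-K|$ is the part of the error that no sentence layer can remove. We define
\[
\Err_\eta(s,m)=\sup\E|\tilde K-K|,\qquad \Err(s,m)=\sup_{\eta>0}\Err_\eta(s,m),
\]
where the first supremum is over all $d$ and all pairs of sentences of length at most $s$.

\medskip\noindent\textbf{Reduction to Relative Error.} Let $f(w)=\int e^{i\scal wa}d(\rho_1-\rho_2)(a)$. This is a sum of at most $2s$ exponentials, and $\Delta=\nor f_2^2$. Moreover
\begin{equation}\label{eq:Y}
Y:=\frac{\hat\Delta}{\Delta}=\frac1m\sum_{j=1}^mZ_j,\qquad Z_j=\frac{2\big(\mathrm{Re}\,[e^{ib_j}f(w_j)]\big)^2}{\nor f_2^2}.
\end{equation}
The $Z_j$ are i.i.d.\ and nonnegative, with $\E[Z_j\mid w_j]=|f(w_j)|^2/\nor f_2^2$ and $\E Z_j=1$. With $\beta=\eta\Delta/2$ we have $K=e^{-\beta}$ and $\tilde K=e^{-\beta Y}$. Convexity of $y\mapsto e^{-\beta y}$ gives
\begin{equation}\label{eq:up}
|\tilde K-K|\le(1-e^{-\beta})|Y-1|\le\min(1,\beta)\,|Y-1|.
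\end{equation}
Conversely, $e^{-Y}-e^{-1}\ge(1-Y)/e$ and $\E(1-Y)_+=\frac12\E|Y-1|$, so
\begin{equation}\label{eq:down}
\E|e^{-Y}-e^{-1}|\ge\E|Y-1|/(2e).
\end{equation}
Additive accuracy for $K$ at every bandwidth is therefore equivalent to relative accuracy for $\Delta$. The latter depends on how heavy the tails of $|f|^2$ can be.

\section{Hypercontractivity for Exponential Sums}
Nelson's theorem \cite{Nelson} gives $\nor P_q^2\le(q-1)^{k}\nor P_2^2$ for $q\ge2$ and polynomials $P$ of degree $k$. Univariate polynomials of degree $n-1$ are limits of sums of $n$ exponentials whose frequencies merge. We show that no other arrangement of the frequencies does much worse. For distinct $a_1,\dots,a_n\in\R^d$, define
\[
\mathcal E=\mathrm{span}_{\mathbb C}\{e^{i\scal{a_j}{\cdot}}\}_{j\le n},\qquad
\tau(w)=\sup_{0\ne f\in\mathcal E}\frac{|f(w)|^2}{\nor f_2^2}.
\]
For an orthonormal basis $(f_j)$ of $\mathcal E$ we have $\tau=\sum_j|f_j|^2$, so $\nor\tau_1=n$.

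\begin{theorem}[Hypercontractivity]\label{th:hyper}
For all $d,n\ge1$, all $q\ge2$ and all nonzero $f\in\mathcal E$,
\[
\frac{\nor f_q^2}{\nor f_2^2}\le\nor\tau_{q/2}\le 11\,n^5\,(q-1)^{n-1}.
\]
Already for $d=1$, the supremum of the left side over frequencies and coefficients is at least $c\,n^{-1}(q-1)^{n-1}$.
\end{theorem}

\noindent\textbf{Resolvent and Translations.} The proof, in Appendix \ref{ap:hyper}, uses the invariance of $\mathcal E$ under the translations $T_tf=f(\cdot+t)$. For $d=1$ we have $T_t=e^{itD}$, where $D=-i\,d/dw$ acts on $(\mathcal E,\nor\cdot_2)$ with eigenvalues $a_j$. Its eigenbasis can be arbitrarily ill-conditioned. Nevertheless, its resolvent is controlled by the distances to the eigenvalues. Put $\varphi(y)=e^{y-1}/y$ for $0<y\le1$ and $\varphi(y)=1$ for $y\ge1$. This function is nonincreasing.

\begin{lemma}[Resolvent]\label{lem:res}
Let $d=1$. For $z\in\mathbb C\setminus\{a_1,\dots,a_n\}$,
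\[
\nor{(D-z)^{-1}}^2\le(n+1)\prod_{j=1}^n\varphi\Big(\frac{|z-a_j|^2}{n+1}\Big).
\]
\end{lemma}

\begin{lemma}[Translations]\label{lem:trans}
For all $d\ge1$, $q>2$ and $t\in\R^d$, the norm of $T_t$ on $\mathcal E$ satisfies
\[
\nor{T_t}^2\le 11\,n^4(q-1)^{n-1}e^{|t|^2/(q-2)}.
\]
\end{lemma}

Lemma \ref{lem:trans} limits how fast $\tau$ can grow from one point to another. The Pr\'ekopa--Leindler inequality then turns $\nor\tau_1=n$ into the bound on $\nor\tau_{q/2}$, with no dependence on the dimension.

\section{Width of the Word Layer}
\noindent\textbf{Sentences that Imitate Polynomials.} The words of a sentence carry equal weights, so the coefficients of $f$ are not free. It turns out that sentences of lengths $s$ and $s-1$ still come within one degree of the $2s-1$ that Theorem \ref{th:hyper} allows.

\begin{lemma}\label{lem:real}
Let $s\ge2$.
\begin{enumerate}
\item There are sentences of lengths $s$ and $s-1$ in $[0,1]$ whose moments agree up to order $2s-3$ and differ at order $2s-2$.
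\item Let $P\ne0$ be an odd real polynomial of degree at most $2s-3$. There is a sequence of pairs of sentences in $\R$, of lengths $s$ and $s-1$, along which $f/\nor f_2\to iP/\nor P_2$ in $\nor\cdot_2$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Sentence Length.} Define
\[
\Psi(s,m)=\min_{2\le q\le4}\,(q-1)^{2s}\,m^{2/q-1}.
\]
Then $\Psi=1$ for $\log m\le4s$, and $\Psi=9^s/\sqrt m$ for $\log m\ge16s/3$. In between, the minimizer solves $sq^2/(q-1)=\log m$. Lemma \ref{lem:real} and the next theorem are proved in Appendix \ref{ap:length}.

\begin{theorem}[Error law and threshold]\label{th:length}
For all $s\ge2$ and $m\ge1$,
\[
c\,s^{-1}\,\Psi(s,m)\le\Err(s,m)\le C\,s^5\,\Psi(s,m).
\]
Moreover, as $s\to\infty$,
\[
\Err(s,m)\to\begin{cases}1&\text{if }\log m\le4s-s^{3/4},\\[2pt] 0&\text{if }\log m\ge4s+s^{3/4}.\end{cases}
\]
The lower bounds hold with one-dimensional words.
\end{theorem}

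Below the threshold the failure is complete: there are two sentences with $K=o(1)$ for which $\tilde K=1-o(1)$ with high probability. Almost all the energy of their $f$ lies near the frequencies $\pm\sqrt{8s}$, and it takes about $e^{4s}$ Gaussian samples to reach them.

\medskip\noindent\textbf{Given Bandwidth.} The examples for Theorem \ref{th:length} come from a limit in which $\eta\to\infty$. An exponential cost already appears at $\eta=e^{O(s)}$, and cannot appear at $\eta=e^{o(s)}$. The proof is in Appendix \ref{ap:eta}.

\begin{theorem}[Given bandwidth]\label{th:eta}
For all $s,m,\eta$ we have $\Err_\eta(s,m)\le2\sqrt{\eta/m}$. If $L=\min(s,\log\eta)$ exceeds an absolute constant, then the least $m$ with $\Err_\eta(s,m)\le1/4$ lies between $e^{cL}$ and $e^{CL}$.
\end{theorem}

\noindent\textbf{Vocabulary Size.} We now ask, as in \cite{MMG}, for accuracy on all pairs of sentences at once. Fix $s\ge2$ and $\delta,\epsilon\in(0,1/2)$. Let $m^*(V)$ be the least $m$ with the following property. For every $d$, every vocabulary $\mathcal A\subset\R^d$ with $|\mathcal A|\le V$ and every $\eta$, with probability at least $1-\epsilon$, all pairs of sentences over $\mathcal A$ of length at most $s$ satisfy $|\tilde K-K|\le\delta$.

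\begin{theorem}[Vocabulary size]\label{th:vocab}
As $V\to\infty$ we have $m^*(V)=\Theta\big((\log V)^{2s-2}\big)$, with constants depending only on $s,\delta,\epsilon$. In the upper bound, a single draw of the word layer serves all $\eta$ simultaneously.
\end{theorem}

The proof is in Appendix \ref{ap:vocab}. Theorem \ref{th:hyper} alone would give the exponent $2s-1$, and the equal weights save one power.

\begin{remark}
1) Our lower bounds use clustered words and a large $\eta$. They do not conflict with the guarantee at fixed $\eta$ in \cite{MMG}, or with the experiments there, which use $\eta=0.01$. 2) The cost comes from the Fourier features rather than from the averaging. If the coordinates of $\sqrt m\,\Phi$ are instead independent centered Gaussian processes on $\mathcal A$ with the word kernel as covariance, then $mY\sim\chi^2_m$. The usual Johnson--Lindenstrauss argument then needs only $m=O(\delta^{-2}s\log(|\mathcal A|/\epsilon))$.
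\end{remark}

\section{Relation to Previous Work}
Two-stage random features for distributions also appear in \cite{Jit,SOPS}. The bounds on $\hat\Delta-\Delta$ in \cite{MMG,SS,ZM} are additive, so the resulting bounds for $K$ deteriorate as $\eta$ grows. Choi and Kim \cite{CK} show that a fixed number of features cannot give a consistent two-sample test. Relative error between single points, which is the case $s=1$, is studied in \cite{CP,CJWW,DD}. Closest to our question are Gribonval et al.\ \cite{GBKT} and Belhadji and Gribonval \cite{BG}. They preserve $\Delta$ up to relative error for $s$-component mixtures with $O(s^2d)$ features, up to logarithms, provided the components of each mixture are separated. The second paper does so with unweighted features. Theorem \ref{th:length} gives the cost of dropping separation for unweighted features.

Inequalities for exponential sums that depend only on the number of terms go back to Tur\'an and Nazarov \cite{Naz}. For the one-dimensional Gaussian measure, Erd\'elyi, Musco and Musco \cite{EMM} bound $\tau$ pointwise and show that the weighted leverage score decays beyond $6\sqrt{2n}$. They also note that polynomials arise as limits. Zhang \cite{Zhang} proves extrapolation bounds outside an interval, with an exponent that is optimal up to a constant factor. Locating our threshold requires the exact constant in the exponent, in every dimension, and we are not aware of an earlier inequality that gives it.

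Several ingredients are borrowed. We use Bargmann's space of entire functions \cite{Barg}, and the infimal convolution argument of Bobkov, Gentil and Ledoux \cite{BGL}. The optimality of the base $q-1$ for Hermite polynomials is known \cite{LC}. The collapse of an empirical mean below a critical sample size is the mechanism that Chatterjee and Diaconis \cite{CD} describe for importance sampling. Lemma \ref{lem:real}(1) is a real Prouhet--Tarry--Escott problem with unequal sizes. Over $\mathbb C$ it is a case of the theory of Davenport--Zannier pairs \cite{PZ}. We prove the real statement directly and claim no novelty for it.

\section{Numerical Illustration}
The effect is visible for short sentences. Up to an affine map, examples of the pair in Lemma \ref{lem:real}(1) are $\{-1,1\},\{0\}$ for $s=2$, and $\{-\sqrt3,0,\sqrt3\},\{-\sqrt2,\sqrt2\}$ for $s=3$. When such a pair is shrunk to a point, $f$ becomes proportional to $w^\kappa$ with $\kappa=2s-2$, and
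\[
m\,\mathrm{Var}(\hat\Delta/\Delta)\to\frac32\,\frac{(4\kappa-1)!!}{((2\kappa-1)!!)^2}-1 .
\]
The table evaluates this formula at the width $m=2000$ used in \cite{MMG}. No simulation is involved.
\begin{center}
\begin{tabular}{|l|cccc|}\hline
$s$&2&3&4&5\\\hline
limit of $\mathrm{Var}(\hat\Delta/\Delta)$&0.008&0.14&2.2&35\\\hline
\end{tabular}
\end{center}

\section{Conclusion}
HKSE admits a guarantee that is independent of the bandwidth and of the word vectors. The word layer then needs $e^{4s+o(s)}$ features for a given pair of sentences, and of order $(\log|\mathcal A|)^{2s-2}$ features for all pairs at fixed $s$. Both rates hold because sums of $n$ exponentials obey nearly the same Gaussian moment bound as polynomials of degree $n-1$, and pairs of sentences nearly attain it. We leave open whether the factor $11n^5$ in the bound on $\nor f_q^2$ can be replaced by $1$, and where the threshold lies when all sentences have exactly the same length.

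\appendix
\section{Appendix: Proof of Theorem \ref{th:hyper}}\label{ap:hyper}

\begin{proof}[Proof of Lemma \ref{lem:res}]
Let $\mathcal F$ be the space of entire functions with $\nor G_{\mathcal F}^2=\pi^{-1}\int_{\mathbb C}|G(\zeta)|^2e^{-|\zeta|^2}dA(\zeta)<\infty$. The monomials are orthogonal, $\nor{\zeta^k}_{\mathcal F}^2=k!$, and $\scal{G}{e^{\alpha\zeta}}_{\mathcal F}=G(\bar\alpha)$. Put $\alpha_j=a_j-z$ and
\[
G_j(\zeta)=\exp\big(\alpha_j\zeta-|\alpha_j|^2/2-ia_j\,\mathrm{Im}\,z\big).
\]
Since $\mathrm{Im}(\alpha_j\bar\alpha_l)=(a_j-a_l)\,\mathrm{Im}\,z$, we have $\scal{G_j}{G_l}_{\mathcal F}=e^{-(a_j-a_l)^2/2}=\E e^{i(a_j-a_l)w}$. So $e^{ia_jw}\mapsto G_j$ is an isometry, and it carries $D-z$ to $d/d\zeta$.

Suppose that $B\in\mathcal F$ satisfies $B(0)=1$ and $B(\bar\alpha_j)=0$ for all $j$. Let $G$ be in the span of the $G_j$, and put $G_0=G-G(0)$. Then
\[
0=\scal GB_{\mathcal F}=G(0)+\scal{G_0}{B-1}_{\mathcal F},
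\]
so $|G(0)|^2\le\nor{G_0}_{\mathcal F}^2(\nor B_{\mathcal F}^2-1)$. Expanding in monomials shows that $\nor{G_0}_{\mathcal F}\le\nor{G'}_{\mathcal F}$. Hence
\[
\nor G_{\mathcal F}^2=|G(0)|^2+\nor{G_0}^2_{\mathcal F}\le\nor B_{\mathcal F}^2\nor{G'}_{\mathcal F}^2,
\]
that is, $\nor{(D-z)^{-1}}\le\nor B_{\mathcal F}$.

We construct $B=\prod_jB_j$. Put $N=n+1$, $\omega=\bar\alpha_j$ and $y_j=|\omega|^2/N$. If $y_j\le1$, take $B_j(\zeta)=(1-\zeta/\omega)e^{\zeta\bar\omega/N}$. Then
\[
|B_j(\zeta)|^2e^{-|\zeta|^2/N}=\frac{e^{y_j}}{y_j}\cdot\frac{|\zeta-\omega|^2}{N}e^{-|\zeta-\omega|^2/N}\le\varphi(y_j).
\]
If $y_j>1$, take $B_j(\zeta)=(1-\zeta/\omega)e^{\zeta/\omega}$. The inequality $|1-u|^2\le e^{-2\mathrm{Re}\,u+|u|^2}$ gives $|B_j(\zeta)|^2e^{-|\zeta|^2/N}\le1=\varphi(y_j)$. Multiplying these bounds,
\[
\nor B_{\mathcal F}^2\le\prod_j\varphi(y_j)\cdot\frac1\pi\int_{\mathbb C}e^{-|\zeta|^2/N}dA=N\prod_j\varphi(y_j).\qedhere
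\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:trans}]
First let $d=1$. Let $\Gamma_R$ be the boundary of the union of the discs of radius $R$ centered at the $a_j$. Its length is at most $2\pi nR$, and on it $|z-a_j|\ge R$ for all $j$ and $|\mathrm{Im}\,z|\le R$. By Cauchy's formula, every entire $\psi$ satisfies
\begin{equation}\label{eq:cauchy}
\nor{\psi(D)}\le nR\,\sup_{z\in\Gamma_R}|\psi(z)|\,\nor{(D-z)^{-1}}.
\end{equation}
Take $\psi(z)=e^{itz}$, $N=n+1$, $y=1/(q-1)$ and $R^2=Ny$. Lemma \ref{lem:res} gives
\[
\nor{T_t}^2\le n^2R^2e^{2R|t|}N\varphi(y)^n=n^2N^2(q-1)^{n-1}e^{-n(1-y)+2R|t|}.
\]
Now $2R|t|\le(q-2)R^2+t^2/(q-2)$ and $(q-2)R^2=N(1-y)$. The claim follows because $e\,n^2N^2\le11n^4$.

For general $d$, the restriction of $f\in\mathcal E$ to a line parallel to $t$ is a sum of at most $n$ exponentials with real frequencies. Apply the one-dimensional bound, which increases with $n$, on each such line and integrate over $t^\perp$.
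\end{proof}

Since $f(w+t)=(T_tf)(w)$, we have $\tau(w+t)\le\nor{T_t}^2\tau(w)$. So for all $w,w'$ and all $q>2$,
\begin{equation}\label{eq:tau}
\tau(w)\le A\,e^{|w-w'|^2/(q-2)}\,\tau(w'),\qquad A=11n^4(q-1)^{n-1}.
\end{equation}
The lower bounds use the following estimate.

\begin{lemma}\label{lem:herm}
Let $k\ge1$, $q\ge2$ and $W=q\sqrt{k/(q-1)}$. For $|w|\ge W$,
\[
h_k(w)^2\ge\frac{(q-1)^ke^{W^2/q}}{e\sqrt k}\ge2 .
\]
\end{lemma}
\begin{proof}
By parity, let $w\ge W$. The monic Hermite polynomials satisfy $H_{j+1}=wH_j-jH_{j-1}$. On $[0,k]$ the function $\lambda(x)=\frac12(W+\sqrt{W^2-4x})$ decreases and satisfies $x=\lambda(W-\lambda)$. We have $H_1/H_0\ge\lambda(0)$, and by induction $H_{j+1}(w)/H_j(w)\ge W-j/\lambda(j)=\lambda(j)$ for $j<k$. Integrating by parts,
\[
\log H_k(w)\ge\int_0^k\log\lambda(x)\,dx=k\log\lambda(k)+\tfrac12(W-\lambda(k))^2 .
\]
Here $\lambda(k)^2=k(q-1)$ and $(W-\lambda(k))^2=k/(q-1)$. The first inequality follows from $h_k^2=H_k^2/k!$, from $k!\le e\sqrt k(k/e)^k$, and from $k+k/(q-1)=W^2/q$. The second follows from $(q-1)e^{q/(q-1)}\ge e^2$.
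\end{proof}

Since $W\ge2$, the probability $p_W=\Pb(|w|\ge W)$ satisfies $ce^{-W^2/2}/W\le p_W\le1/2$.

\begin{proof}[Proof of Theorem \ref{th:hyper}]
The first inequality holds because $|f|^2\le\tau\nor f_2^2$. For the second, the case $q=2$ is $\nor\tau_1=n$. Let $q>2$ and $\lambda=2/q$. If $w'=\lambda w+(1-\lambda)v$, then
\[
\frac\lambda2|w|^2+\frac{1-\lambda}2|v|^2=\frac{|w'|^2}2+\frac{|w-w'|^2}{q-2}.
\]
Let $\phi$ be the standard Gaussian density. By \eqref{eq:tau},
\[
\big(\tau(w)^{q/2}\phi(w)\big)^\lambda\phi(v)^{1-\lambda}\le A\,\tau(w')\phi(w').
\]
The Pr\'ekopa--Leindler inequality states that nonnegative functions with $F(w)^\lambda G(v)^{1-\lambda}\le H(\lambda w+(1-\lambda)v)$ for all $w,v$ satisfy $(\int F)^\lambda(\int G)^{1-\lambda}\le\int H$. It gives $\nor\tau_{q/2}\le A\nor\tau_1=An$.

For optimality, let $k=n-1\ge1$; the case $n=1$ is trivial. The function $h_k\big((e^{i\sigma w}-1)/(i\sigma)\big)$ is a sum of at most $n$ exponentials. By dominated convergence it tends to $h_k$ in $\nor\cdot_2$ and $\nor\cdot_q$ as $\sigma\to0$. By Lemma \ref{lem:herm},
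\[
\nor{h_k}_q^2\ge \frac{(q-1)^ke^{W^2/q}}{e\sqrt k}\,p_W^{2/q}\ge\frac{c\,(q-1)^k}{\sqrt k\,W^{2/q}}.
\]
Finally, $W^{2/q}\le(2kq)^{1/q}\le2\sqrt k$.
\end{proof}

\section{Appendix: Proof of Theorem \ref{th:length}}\label{ap:length}

\begin{proof}[Proof of Lemma \ref{lem:real}]
1) Let $n=2s-1$, and let $\mathcal U$ be the convex set of $u\in\R^{n-1}$ with $(-1)^{j-1}u_j>0$ for all $j$. Put $u_0=u_n=0$ and $c_j=u_j-u_{j-1}$ for $1\le j\le n$. The $c_j$ are nonzero and sum to zero. Call $u$ \emph{good} if there are nodes $0=x_1<\dots<x_n=1$ with
\[
M_l:=\sum_jc_jx_j^l=0\qquad(1\le l\le n-2).
\]
We show that the good set is nonempty, open and closed in $\mathcal U$.

It contains $u_j=(-1)^{j-1}\binom{n-2}{j-1}$. Indeed, then $c_j=(-1)^{j-1}\binom{n-1}{j-1}$, which on equally spaced nodes is a finite difference of order $n-1$.

It is open by the implicit function theorem. The Jacobian of $(M_1,\dots,M_{n-2})$ in $(x_2,\dots,x_{n-1})$ is $(lc_jx_j^{l-1})$, a Vandermonde matrix with nonzero row and column factors.

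To see that it is closed, let good points converge to $u\in\mathcal U$. Along a subsequence the nodes converge to $0=x_1\le\dots\le x_n=1$. Let $U$ be the step function equal to $u_j$ on $(x_j,x_{j+1})$. Since $M_l=-l\int_0^1U(x)x^{l-1}dx$, the function $U$ is orthogonal on $[0,1]$ to all polynomials of degree at most $n-3$. If two nodes coincided, $U$ would change sign at most $n-3$ times. Some such polynomial would then have the sign of $U$ almost everywhere, a contradiction.

So every $u\in\mathcal U$ is good. Take $c_j=1/s$ for odd $j$ and $c_j=-1/(s-1)$ for even $j$. The partial sums are
\[
u_{2j-1}=\frac{s-j}{s(s-1)}>0,\qquad u_{2j}=-\frac{j}{s(s-1)}<0\qquad(1\le j\le s-1),
\]
so $u\in\mathcal U$. The odd nodes and the even nodes form the two sentences. Finally $M_{n-1}\ne0$, since otherwise $(c_j)$ would lie in the kernel of an invertible Vandermonde matrix.

2) Let $k=2s-3$. As $P$ is odd and real, $iP(w)=\sum_{l=1}^kp_l(iw)^l/l!$ with real $p_l$. The Jacobian above is invertible. So for small $\sigma>0$ we can move the inner nodes to obtain $M_l=p_l\sigma^{k+1/2-l}$ for $1\le l\le k$. With the words $\sigma x_j$, Taylor's formula gives
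\[
|f(w)-\sigma^{k+1/2}\,iP(w)|\le2|\sigma w|^{k+1}.
\]
Divide by $\sigma^{k+1/2}$ and let $\sigma\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:length}]
1) \emph{Upper bound.} The von Bahr--Esseen inequality \cite{vBE} states that $\E|\sum X_j|^p\le2\sum\E|X_j|^p$ for independent centered $X_j$ and $1\le p\le2$. Take $p=q/2$. By \eqref{eq:up}, \eqref{eq:Y} and Theorem \ref{th:hyper},
\[
\E|\tilde K-K|\le\E|Y-1|\le8\,m^{2/q-1}\frac{\nor f_q^2}{\nor f_2^2}\le Cs^5(q-1)^{2s}m^{2/q-1}.
\]
If $\log m\ge4s+s^{3/4}$, take $q=2+\xi$ with $\xi=s^{-1/4}/4$. Then
\[
\log\Psi\le2s\xi-\frac{\xi(4s+s^{3/4})}{2+\xi}=-\frac{\sqrt s}{8(2+\xi)},
\]
so $\Err(s,m)\to0$.

2) \emph{Passing to polynomials.} Let $k=2s-3$, and let $P$ be an odd real polynomial of degree at most $k$ with $\nor P_2=1$. For the rest of the proof, define $Y$ and $Z_j$ by \eqref{eq:Y} with $f=iP$. Along the sequence in Lemma \ref{lem:real}(2), $\hat\Delta/\Delta\to Y$ in $L^1$. Choosing $\eta=2\beta/\Delta$ for each pair, we get
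\begin{equation}\label{eq:poly}
\Err(s,m)\ge\E|e^{-\beta Y}-e^{-\beta}|\qquad\text{for every }\beta>0.
\end{equation}

3) \emph{Lower bound.} Take $P=h_k$. Choose $q\in[2,4]$ so that $W^2=kq^2/(q-1)$ is the point of $[4k,16k/3]$ nearest to $2\log m$. Let $z_+$ and $z_-$ be the means of $Z_1$ given $|w_1|\ge W$ and given $|w_1|<W$. Lemma \ref{lem:herm} bounds $z_+$ from below. In particular $z_+\ge2$, so $z_-\le1$ and $z_+-z_-\ge z_+/2$.

Let $S$ be the number of $j$ with $|w_j|\ge W$, and let $X=S-mp_W$. Then $\E[Y-1\mid S]=(z_+-z_-)X/m$. Put $v=\E X^2\ge mp_W/2$. Since $\E X^4\le3v^2+v$, H\"older's inequality gives
\[
\E|X|\ge v^{3/2}(\E X^4)^{-1/2}\ge\tfrac12\min(v,\sqrt v).
\]
By Jensen's inequality,
\[
\E|Y-1|\ge c\,z_+\min\big(p_W,\sqrt{p_W/m}\big)\ge\frac ck(q-1)^k\,e^{W^2/q}\min\big(e^{-W^2/2},\,e^{-W^2/4}m^{-1/2}\big).
\]
Consider the three cases $2\log m<4k$, $2\log m=W^2$ and $2\log m>16k/3$. In each, the product of $e^{W^2/q}$ and the last minimum equals $m^{2/q-1}$. Also $(q-1)^k\ge(q-1)^{2s}/27$. Now \eqref{eq:down} and \eqref{eq:poly} with $\beta=1$ give $\Err(s,m)\ge c\Psi(s,m)/s$.

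4) \emph{Failure below the threshold.} Let $s$ be large and $\log m\le4s-s^{3/4}$. Take $J=\lfloor k^{2/3}\rfloor$ and $P=J^{-1/2}\sum_{j=0}^{J-1}h_{k-2j}$. We have
\[
w^2h_l=\sqrt{(l+1)(l+2)}\,h_{l+2}+(2l+1)h_l+\sqrt{l(l-1)}\,h_{l-2}.
\]
So the Hermite expansion of $(w^2-4k)P$ has $J-2$ coefficients of size $O(\sqrt J)$, four of size $O(k/\sqrt J)$, and no others. Hence $\nor{(w^2-4k)P}_2^2=O(s^{4/3})$.

Let $\Omega$ be the event that $w_j^2\le4k-s^{3/4}$ for all $j$. Then
\[
\Pb(\Omega^c)\le2me^{-2k+s^{3/4}/2}\le2e^{6-s^{3/4}/2}\to0,
\]
while
\[
\E[Y1_\Omega]\le\E\big[P(w)^21_{\{w^2\le4k-s^{3/4}\}}\big]\le s^{-3/2}\nor{(w^2-4k)P}_2^2=O(s^{-1/6}).
\]
Take $\beta=s^{1/12}$. Then $e^{-\beta}\to0$ and $\E e^{-\beta Y}\ge\Pb(\Omega)-\beta\,\E[Y1_\Omega]\to1$. By \eqref{eq:poly}, $\Err(s,m)\to1$.
\end{proof}

\section{Appendix: Proof of Theorem \ref{th:eta}}\label{ap:eta}
\begin{proof}
Since $|f|\le2$, we have $Z_j\le8/\Delta$, and so $\mathrm{Var}\,Y\le8/(m\Delta)$. By \eqref{eq:up},
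\[
\E|\tilde K-K|\le\sqrt{\beta\,\mathrm{Var}\,Y}\le2\sqrt{\eta/m}.
\]
Together with Theorem \ref{th:length}, this shows that $e^{CL}$ features suffice.

For the lower bound, let $k\ge1$ and $0<r\le\sqrt k$. Take the sentences with words $r\cos(2j\pi/k)$ and $r\cos((2j+1)\pi/k)$, for $0\le j<k$. The averages of $\cos l\theta$ over these two grids of angles vanish for $0<l<k$, and equal $1$ and $-1$ for $l=k$. So the moments of the sentences agree below order $k$, and differ by $4(r/2)^k$ at order $k$. Therefore
\[
|f(w)|\le\frac{2(r|w|)^k}{k!}\le2\Big(\frac{er|w|}k\Big)^k,\qquad(D^kf)(0)=4(r/2)^k .
\]
Here $f$ has $n=k+1$ frequencies, all in $[-r,r]$. Lemma \ref{lem:res} and \eqref{eq:cauchy} with $R=\sqrt{n+1}$ give $\nor{D^k}\le n(n+1)(3\sqrt k)^k$. By averaging, some $w'$ satisfies $w'^2+\tau(w')\le n+1$, so \eqref{eq:tau} with $q=3$ gives $\tau(0)\le C^k$. From $|(D^kf)(0)|^2\le\tau(0)\nor{D^k}^2\Delta$ we obtain
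\[
\Delta\ge(c_0r^2/k)^k
\]
for an absolute constant $c_0\in(0,1)$. Hence $Z_j\le8\big(e^2w_j^2/(c_0k)\big)^k$. It follows that $Y\le8\cdot4^{-k}$, except with probability at most $2m\exp(-c_0k/(8e^2))$.

Now take $k=\lfloor L/\log(4/c_0)\rfloor$, so that $k\le s$ and $\eta\ge(4/c_0)^k$. The quantity $\beta=\eta\Delta/2$ is continuous in $r$, tends to $0$ with $r$, and is at least $2^k$ at $r=\sqrt k$. Choose $r$ with $\beta=2^k$. Then $K=\exp(-2^k)$, while $\tilde K\ge\exp(-8\cdot2^{-k})$ outside the exceptional event. For $c$ small, $L$ large and $m\le e^{cL}$, this gives $\Err_\eta(s,m)>1/4$.
\end{proof}

\section{Appendix: Proof of Theorem \ref{th:vocab}}\label{ap:vocab}
In this appendix $\kappa=2s-2\ge2$, and constants may depend on $s$.

\begin{lemma}\label{lem:growth}
For any two sentences of length at most $s$ and all $q\ge2$, we have $\nor f_q^2\le Cq^{\kappa}\nor f_2^2$.
\end{lemma}
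\begin{proof}
If $\rho_1-\rho_2$ has at most $2s-1$ atoms, apply Theorem \ref{th:hyper}. Otherwise it has $n=2s$ atoms, with weights $\pm1/s$. As $f$ depends only on the projection of $w$ onto the span of the words, we may assume $d\le n$. For any $n$ frequencies in dimension $d\le n$, some $w'$ satisfies $|w'|^2+\tau(w')\le2n$. Then \eqref{eq:tau} with $q=10$ gives
\begin{equation}\label{eq:crude}
\tau(w)\le Ce^{|w|^2/4}.
\end{equation}
We first prove a one-dimensional bound. Let $\nu$ have weights $\pm1$ at $x_1<\dots<x_n$, with $s$ weights of each sign, and let $g(r)=\int e^{irx}d\nu(x)$. We claim that
\begin{equation}\label{eq:claim}
|g(r)|\le C(1+|r|)^{n-2}\nor g_2\qquad(r\in\R).
\end{equation}
Put $\ell=x_n-x_1$.

\emph{Case $\ell\ge1$.} Take $R=1/(1+|r|)$. Each $z\in\Gamma_R$ is at distance at least $R$ from all the nodes, and at least $1/2$ from one of them. Lemma \ref{lem:res} gives $\nor{(D-z)^{-1}}\le CR^{-(n-1)}$, and \eqref{eq:cauchy} gives $\nor{T_r}\le CR^{-(n-2)}$. Now use $|g(r)|^2\le\tau(0)\nor{T_rg}_2^2$ and \eqref{eq:crude}.

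\emph{Case $\ell<1$.} Shifting the nodes does not change $|g|$, so assume that they lie in $[0,1]$. Lemma \ref{lem:res} and \eqref{eq:cauchy} with $R=1$ give $\nor D\le C$. With \eqref{eq:crude}, this yields
\begin{equation}\label{eq:mom}
\Big|\int x^ld\nu\Big|=|(D^lg)(0)|\le C\nor g_2\qquad(0\le l\le n).
\end{equation}
Newton's interpolation formula for $\psi(x)=e^{irx}$ gives
\[
g(r)=\sum_{l=0}^{n-1}\psi[x_1,\dots,x_{l+1}]\,\mu_l,\qquad\mu_l=\int\prod_{j\le l}(x-x_j)\,d\nu(x).
\]
Divided differences of $\psi$ of order $l$ are at most $|r|^l$ in modulus, and $|\mu_l|\le C\nor g_2$ by \eqref{eq:mom}. This handles the terms with $l\le n-2$. For the last term, the recursion for divided differences gives $|\psi[x_1,\dots,x_n]|\le2|r|^{n-2}/\ell$.

It remains to show that $|\mu_{n-1}|\le C\ell\nor g_2$. Let $Q_1,Q_2$ be the monic polynomials whose roots are the nodes of each sign, labelled so that $Q_1(x_n)=0$. By Newton's identities, their coefficients are fixed polynomials in the first $s$ power sums of their roots, and these power sums lie in $[0,s]$. So by \eqref{eq:mom} the coefficients of $Q_2-Q_1$ are at most $C\nor g_2$ in modulus. Since $s\ge2$,
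\[
|\mu_{n-1}|=\prod_{j<n}(x_n-x_j)\le\ell^{s-1}|Q_2(x_n)-Q_1(x_n)|\le C\ell\nor g_2 .
\]
This proves \eqref{eq:claim}.

For almost every unit vector $\theta\in\R^d$, the function $g(r)=sf(r\theta)$ has the above form, and \eqref{eq:crude} gives $\nor g_2\le C\nor f_2$. Hence $|f(w)|\le C(1+|w|)^{\kappa}\nor f_2$ almost everywhere. As $d\le n$, we have $\nor{(1+|w|)^\kappa}_q^2\le Cq^\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:vocab}]
1) \emph{Upper bound.} For random variables, let $\nor\cdot_p$ denote the $L^p$ norm. Lata\l a's inequality \cite{Lat} gives, for i.i.d.\ symmetric $X_j$ and $p\ge2$,
\[
\Big\|\sum_{j\le m}X_j\Big\|_p\le C\sup_{2\le u\le p}\frac pu\Big(\frac mp\Big)^{1/u}\nor{X_1}_u .
\]
Apply it to $X_j=Z_j-Z_j'$, where the $Z_j'$ are independent copies of the $Z_j$. Jensen's inequality gives $m\nor{Y-1}_p\le\nor{\sum X_j}_p$, and Lemma \ref{lem:growth} gives $\nor{X_1}_u\le Cu^\kappa$. The logarithm of $u^{\kappa-1}(m/p)^{1/u}$ is convex in $1/u$, so its maximum is attained at $u=2$ or $u=p$. Thus
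\[
\nor{Y-1}_p\le C\big(\sqrt{p/m}+p^\kappa m^{1/p-1}\big).
\]
If $m\ge\Lambda p^\kappa$ with $\Lambda\ge1$, the right side is at most $C\Lambda^{-1/2}$. Choose $\Lambda=\Lambda(s,\delta)$ to make this at most $\delta/e$. Markov's inequality then gives $\Pb(|Y-1|>\delta)\le e^{-p}$.

There are at most $(V+1)^{2s}$ pairs of sentences. Take $p=\log((V+1)^{2s}/\epsilon)$ and apply a union bound. On the resulting event, \eqref{eq:up} gives $|\tilde K-K|\le\delta$ for all pairs and all $\eta$.

2) \emph{Lower bound.} Let $d=\lfloor\log_5(V/(2s-1))\rfloor$, and let $\Theta$ be a $1/2$-net of the unit sphere of $\R^d$ with $|\Theta|\le5^d$. For every $w$ there is $\theta\in\Theta$ with $\scal\theta w\ge|w|/2$. Let $x_1,\dots,x_{2s-1}$ be the words in Lemma \ref{lem:real}(1), and take
\[
\mathcal A=\{\sigma x_j\theta:\ j\le2s-1,\ \theta\in\Theta\}.
\]
Each $\theta$ gives a pair of sentences over $\mathcal A$, and all these pairs have the same $\Delta$. As $\sigma\to0$, the function $\sigma^{-\kappa}f$ of the pair $\theta$ converges, pointwise and in $\nor\cdot_2$, to a nonzero real multiple of $\scal\theta w^\kappa$. Write $Y_\theta$ for the variable \eqref{eq:Y} of this pair. Keeping only the first feature,
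\[
\liminf_{\sigma\to0}\ \max_{\theta\in\Theta}Y_\theta\ge\frac{2\cos^2(b_1)\,(|w_1|/2)^{2\kappa}}{m\,(2\kappa-1)!!}.
\]
For large $d$, with probability at least $3/4$ we have both $\cos^2b_1\ge1/100$ and $|w_1|^2\ge d/2$. If $m\le c\,d^\kappa$ with $c$ small, the right side then exceeds $100$. So for some $\sigma>0$ we have $\max_\theta Y_\theta\ge100$ with probability greater than $1/2$.

Choose $\eta$ so that $\beta=1/10$. On that event some pair has $K-\tilde K\ge e^{-1/10}-e^{-10}>\delta$. Hence $m^*(V)>c\,d^\kappa$, and $d$ is of order $\log V$.
\end{proof}

\end{document}
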